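\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{exmp}{Example}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Price of Not Knowing the Password Distribution in Honeyword Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Honeyword system hides each password in a list of $k$ sweetwords. Existing information-theoretic analysis treats the honeywords as independent draws from a trained model, which must then be close to the password distribution. We ask how much a site has to lose by not knowing that distribution, if it may generate the whole password file in any way it likes.

We consider $U$ independent passwords from an arbitrary unknown distribution with negligible collision probability, together with $n\ge0$ private training samples. The attacker knows the distribution and is allowed $T$ failures per account and $t$ failures in total. For large $k$, sufficiently large $U$, and $k\ll t\ll U$, we prove that the minimax \textit{success-number} is asymptotically
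\[
\frac{t}{k-\frac12\left(\max\{T,\,kU/(U+n)\}+1\right)}.
\]
In this regime, ignorance costs at most a factor of two, even with no samples, and costs nothing to first order once $n\ge(k/T-1)U$.

The lower bound is an attack that works against every generator. The upper bound reuses real passwords as honeywords along a blown-up expander. We also give non-asymptotic bounds for the simpler method in which groups of users share one list. With $k=20$, $T=1$ and no samples, it forces at least $9.4$ failures per compromised account on average, and for $1\ll t\ll U$ no generator can guarantee more than $9.5$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tolen} password files can be exploited for a long time before anyone notices the theft. The Honeyword system of Juels and Rivest \cite{JR} addresses this by storing each password among $k-1$ decoys, called \emph{honeywords}. All $k$ entries are called \emph{sweetwords}. A thief who submits a decoy gives the server evidence of the breach.

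Two metrics describe how well the passwords are hidden \cite{JR,NDSS}:
\begin{enumerate}
\item \textit{Flatness} is the probability of finding the password of one account in a given number of guesses.
\item \textit{Success-number} is the expected number of accounts compromised before $t$ failed logins raise a site-wide alarm.
\end{enumerate}

Su, Cheng, Li and Wang \cite{Su} calculated both metrics for the strongest attacker, when passwords follow $P$ and honeywords are drawn independently from $Q$. They proved that flatness approaches $1/k$ only if $Q$ approaches $P$ in total variation. Their experiments needed millions or tens of millions of training passwords to bring this distance below $0.1$.

These are the costs of one way of generating honeywords. In this paper, we ask which costs are unavoidable: \emph{what is the smallest success-number that a site can guarantee without knowing $P$?} The site holds the passwords of its $U$ users and $n\ge0$ private samples, and it may correlate the lists of different accounts.

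Correlation makes flatness easy, since $k$ users can serve as each other's decoys. However, a login attempt on one account then reveals information about the others. The success-number measures this leakage, which the calculation in \cite{Su} excludes by assuming independent accounts.

Let $T$ be the number of failures that locks an account, and put
\begin{equation}\label{eq:c}
D=\frac{kU}{U+n},\qquad c(x)=k-\frac{x+1}{2},\qquad c^*=c(\max\{D,T\}).
\end{equation}
A site that samples honeywords from $P$ itself makes the attacker pay $c(T)$ failures per success. We show that without knowledge of $P$ the optimal price is $(1+o(1))c^*$. This holds in the worst case over distributions of negligible collision probability, for large $k$, sufficiently large $U$, and $k\ll t\ll U$. The ratio $c(T)/c^*$ never exceeds two, and the size of the password space does not appear in it.

The contributions are as follows.
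\begin{itemize}
\item \textbf{An Attack on Every Generator:} For every $k\ge2$, we give an attack that pays at most about $c^*$ failures per success on a suitable distribution when $k\ll t\ll U$. It needs only the support of $P$ (Theorem~\ref{thm:attack}).
\item \textbf{Explicit Guarantees for Shared Lists:} When $D$ is an integer dividing $U$, groups of $D$ accounts can share a list. We bound every adaptive attack on this scheme. For $T=1$ and negligible collisions, its price is within $O(1/k)$ of $c^*$ (Theorem~\ref{thm:shared}).
\item \textbf{An Asymptotically Optimal Generator:} Without lockout, shared lists can lose a factor of two against the optimum. We construct a generator that attains $(1-o(1))c^*$ in the regime above, for all $T$ and all $n\ge0$ (Theorem~\ref{thm:main}). The main tool is a Br\'egman-type inequality whose error depends on the size of the attack and not on the size of the file.
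\end{itemize}

\section{Background}

\subsection{Detection Strategy}
We use the two thresholds of \cite{NDSS,Su}, written $T_1$ and $T_2$ there and $T$ and $t$ here. An account is locked after $T$ failures, and the attack ends after $t$ failures in total. Throughout, $k\ge2$ and $1\le T\le k$. The attacker recovers all sweetwords in plaintext and has unlimited computing power.

\subsection{Honeyword Generation Techniques}
Most generators either modify the real password or sample from a password model \cite{JR,SP}. Erguler \cite{Erg} proposed using other users' passwords as honeywords in order to obtain flatness. Such reuse is known to expose information through the matching structure of the file \cite{Guo}, and registration order has also been studied as side information \cite{SP}. We are not aware of an earlier determination of the best success-number that reuse allows.

Letting a group share one set of values is the bucketization method of data publishing \cite{XT}. Infeld \cite{Inf} shows that such partitions maximize the number of consistent perfect matchings. We will see that they need not be the best defense against adaptive guessing.

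\subsection{Existing Theoretic Results}
The closest work is \cite{Su}, whose success-number formula covers independent lists and $T=1$. Its analysis of flatness is continued in \cite{Shuffle}.

An attack on $k$ accounts with one shared list and $T=1$ is the card-guessing game with yes/no feedback of Diaconis and Graham \cite{DG}. Our word sweep borrows their strategy of repeating a guess until it succeeds. Diaconis, Graham, He and Spiro \cite{DGHS} use exchange arguments to bound the success probability of a guess. They show that feedback helps little when each card type has many copies, which motivates the parameter $m$ in Section~\ref{sec:opt}. The complexity of learning a whole matching by edge queries is studied in \cite{MSZ}. In our problem the defender also chooses the graph and the distribution of the matching.

\section{Flatness of Universal Generators}

\subsection{Definition}
Let the password space $\mathcal{PW}$ be countably infinite. Put $N=U+n$, and let $\kappa(P)=\sum_xP(x)^2$ be the collision probability.

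\begin{definition}
A \textbf{universal generator} is a randomized map that does not depend on $P$. Its input consists of $N$ independent draws from $P$, namely the passwords $pw_1,\dots,pw_U$ and $n$ private samples. Its output is a file of sets $SWL_1,\dots,SWL_U$ with $pw_u\in SWL_u$ and $|SWL_u|\le k$.
\end{definition}

The attacker knows $P$, the generator and the file. The flatness $\epsilon_k(i)$ is its largest probability of finding the password of a uniformly random account in $i$ guesses.

\subsection{Templates and Shared Lists}
A \emph{template} is a bipartite graph between the accounts and $N$ \emph{slots}, together with a random matching $M$ that covers the accounts. Each account has degree at most $k$. The associated generator draws $M$, writes $pw_u$ into slot $M(u)$, and fills the other slots with the samples. The list of $u$ consists of the contents of its neighbors.

\begin{property}\label{prop:template}
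The contents of the slots are independent of $M$. If no list has a word in two of its slots, a login attempt with a sweetword is therefore a query asking whether one edge belongs to $M$.
\end{property}
Indeed, for every value of $M$ the contents are independent draws from $P$.

Suppose that $D$ is an integer dividing $U$. The \textbf{shared-list generator} uses $U/D$ disjoint copies of $K_{D,k}$, with an independent uniform matching in each. A group of $D$ accounts thus shares a list made of its own passwords and $k-D$ samples. Every edge lies in $M$ with probability $1/k$, so
\[
\epsilon_k(i)\le \frac ik+\binom k2\kappa(P).
\]

When $n=0$, repeated words can be avoided. Sort the accounts by password, break ties uniformly at random, and form the groups according to rank modulo $U/k$. We call this the \textbf{sorted generator}.

\begin{property}\label{prop:sorted}
Condition on any multiset of passwords in which no word occurs more than $U/k$ times. Then each list of the sorted generator has $k$ distinct words. Given the groups and their lists, the matchings within the groups are independent and uniform. In particular, $\epsilon_k(i)=i/k$.
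\end{property}
\begin{proof}
Equal passwords have consecutive ranks and so fall in different groups. The bijection from accounts to ranks is uniform and independent of the multiset. Conditioning on the residue of each rank leaves independent uniform bijections within the groups.
\end{proof}

\subsection{Further Discussion}
Our impossibility results use distributions from which a generator cannot extrapolate.

\begin{lemma}\label{lem:hard}
Fix a universal generator and a set of $h^2$ words. Let $\Sigma$ be a uniform $h$-element subset, and let $P$ be uniform on $\Sigma$, so that $\kappa(P)=1/h$. With probability $1-o(1)$ as $h\to\infty$, the $N$ inputs are distinct and no other word in the file belongs to $\Sigma$.
\end{lemma}
\begin{proof}
Two inputs coincide with probability at most $N^2/h$. Given the inputs and the generator's coins, each of the at most $kU$ other listed words belongs to $\Sigma$ with probability at most $1/h$.
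\end{proof}

Shared lists require $D$ accounts to be processed together. This is necessary for flatness $1/k$.

\begin{theorem}\label{thm:batch}
Suppose the accounts form publicly known consecutive batches of size $B$, and the lists of each batch are fixed before later passwords are seen. For every such universal generator and every $\delta>0$, some $P$ with $\kappa(P)\le\delta$ has $\epsilon_k(1)\ge D/(Bk)-\delta$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:hard}. A password that differs from all earlier inputs is conditionally uniform on at least $h^2-N$ words. So with probability $1-o(1)$, no password appears in a list of an earlier batch.

Let $N_b$ be the number of words of $\Sigma$ that first appear in batch $b$. Guessing one of them uniformly succeeds on any account of that batch with probability $1/N_b$. Since $\sum_bN_b\le N$, the average of $1/N_b$ over the $U/B$ batches is at least $U/(BN)=D/(Bk)$. Averaging over $\Sigma$ gives the required $P$.
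\end{proof}

\section{Lower Bound on Success-number}

\subsection{Definition}
\begin{definition}
Given the file, the attacker adaptively submits pairs $(u,x)$ and learns whether $x=pw_u$. An account is closed after one success or $T$ failures. The game ends after $t$ failures or when the attacker stops. Let $\lambda^{G,P}_U(t)$ be the largest expected number of successes against the generator $G$. The \textbf{minimax success-number} is
\[
\lambda_U^*(t)=\inf_G\ \lim_{\delta\downarrow0}\ \sup_{\kappa(P)\le\delta}\lambda_U^{G,P}(t),
\]
where $G$ ranges over universal generators.
\end{definition}

We write $S$ and $F$ for the numbers of successes and failures. If every strategy on a template satisfies $\E F\ge c\,\E S$ with $c>0$, then $\lambda^*_U(t)\le t/c$ by Property~\ref{prop:template}. To prove such an inequality, it suffices to treat deterministic strategies that never repeat a query and never query a vertex whose partner has been found. The inequality also passes to disjoint unions of independent templates, because an attack on the union is a randomized attack on each part.

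\begin{exmp}\label{ex:ideal}
The \emph{ideal} generator draws all honeywords independently from $P$. It is the case $D=1$ of shared lists. Trying up to $j\le T$ entries of one list gives
\[
\E S=\frac jk,\qquad \E F=\sum_{i=1}^j\Big(1-\frac ik\Big)=c(j)\,\E S.
\]
Apart from collisions, the ideal price is thus $c(T)$ failures per success.
\end{exmp}

\subsection{Theoretical Calculation}
An attacker can sweep one account through its words, or one word through its accounts. A generator might try to defeat the second attack by listing real passwords more often, or less often, than decoys. A suitable choice of weights removes this freedom.

\begin{theorem}\label{thm:attack}
For all $n\ge0$ and $1\le t\le U/4$,
\[
\lambda^*_U(t)\ge\frac{t}{c^*+(k+1)\sqrt{t/U}}-1 .
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:hard} and let the attacker delete all words outside $\Sigma$. It suffices to attain the bound on every fixed file with distinct passwords and at most $N$ distinct words. The attack runs in rounds, and each round uses only accounts that no earlier round has touched.

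If $T\ge D$, a round pads one list to $k$ entries and tries up to $T$ of them in random order. As in Example~\ref{ex:ideal}, the round has $\E F=c(T)\E S$.

Suppose $D>T$. Let $U'$ accounts be untouched, put $D'=kU'/N$, and let $g_x$ be the number of untouched accounts that list $x$. Choose a word with $g_x\ge1$ with probability proportional to
\[
\frac1{2k-D'+g_x}.
\]
Try it on these accounts in random order until it succeeds or the accounts run out. If $x$ is one of the $U'$ remaining passwords, the round has one success and on average $(g_x-1)/2$ failures. Otherwise it has $g_x$ failures. For this round,
\[
\E[c(D')S-F\mid x]=\frac{2k-D'+g_x}{2}\,\mathbf 1\{x\text{ is a remaining password}\}-g_x .
\]
Hence $\E[c(D')S-F]$ is a positive multiple of
\[
\frac{U'}2-\sum_x\frac{g_x}{2k-D'+g_x}\ \ge\ \frac{U'}2-N\frac{D'}{2k}=0 .
\]
Here we used that the summand is increasing and concave in $g_x$, that there are at most $N$ words, and that $\sum_xg_x\le ND'$.

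Put $\beta=\sqrt{t/U}$. Run complete rounds until the totals satisfy $F\ge t$ or $S\ge\beta U$. Before each round, fewer than $t+\beta U\le2\beta U\le U$ accounts have been touched, so $c(D')\le c(D)+k\beta$. Summing over the rounds and applying Markov's inequality gives, in both cases,
\[
(c^*+k\beta)\E S\ge\E F\ge t\big(1-\Pr[S\ge\beta U]\big)\ge t-\beta\,\E S .
\]
The alarm can interrupt only the last round, which loses at most one success.
\end{proof}

\section{Success-number of Shared Lists}

Write $(x)_s=x(x-1)\cdots(x-s+1)$, and define
\[
\eta_k=\frac12\sum_{s=1}^{k-1}\frac{s+1}{(k-1)_s}\binom{2s+2}{s-1}.
\]
Since $(k-1)_s\ge((k-1)/e)^s$, we have $\eta_k=O(1/k)$. Direct evaluation gives $\eta_{20}<0.1$.

\begin{theorem}\label{thm:shared}
Let $D$ be an integer dividing $U$. Every strategy on the shared-list template satisfies $\E F\ge c\,\E S$ for each of the following values:
\begin{enumerate}
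\item[(a)] $c=c(D)/2$;
\item[(b)] $c=c(D)-3T+1$;
\item[(c)] $c=c(D)-\eta_k$, provided that $T=1$ and $\eta_k\le1/2$.
\end{enumerate}
\end{theorem}

The proof turns each success into many equally likely failures by exchanging two slots. It is given in Appendix~\ref{app:shared}.

For $c>0$ and any $P$, the theorem gives $\lambda_U^{G,P}(t)\le t/c+U\binom k2\kappa(P)$, by conceding the groups that contain a repeated word. For the sorted generator, under the condition of Property~\ref{prop:sorted}, the bound is $t/c$ with no collision term.

\begin{exmp}
Table~\ref{tab} compares Theorems~\ref{thm:attack} and~\ref{thm:shared} for $k=20$ and $T=1$. Take $t=10^4$, and suppose that $20$ divides $U$ and that no password is used by more than $5\%$ of the accounts. With no training data, the sorted generator loses at most $1064$ accounts in expectation. The ideal price corresponds to about $526$. As $U\to\infty$, no universal generator with $n=0$ can guarantee fewer than $1051$.
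\end{exmp}

\begin{table}[ht]
\centering
\caption{Failures per success for $k=20$, $T=1$ and negligible collisions}\label{tab}
\begin{tabular}{lccccc}
\toprule
Samples per account, $n/U$ & 0 & 1 & 3 & 9 & 19\\
\midrule
Guaranteed by shared lists & 9.4 & 14.4 & 16.9 & 18.4 & 19\\
Limit for any universal generator ($1\ll t\ll U$) & 9.5 & 14.5 & 17 & 18.5 & 19\\
\bottomrule
\end{tabular}
\end{table}

\begin{exmp}\label{ex:nolock}
Part (a) is exact for $T=k$. If the accounts of a group are cracked in turn, the $(s+1)$-st takes $(k-s-1)/2$ failures on average, and the total is $Dc(D)/2$. With $n=0$, the price is $(k-1)/4$, whereas $c^*=(k-1)/2$.
\end{exmp}

\section{An Asymptotically Optimal Generator}\label{sec:opt}

In Example~\ref{ex:nolock}, the attacker profits both from eliminating words at an account and from eliminating them across accounts. We now design a template in which small sets of vertices span few edges, so that these two gains can rarely be combined.

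\subsection{Construction}
Suppose first that $k=d^2m$ and $N=k\ell$, with $d,m\ge2$. Hall, Puder and Sawin proved that every connected bipartite graph has a Ramanujan $\ell$-covering for every $\ell$ \cite[Corollary 1.3]{HPS}. Applied to $K_{d,d}$, this gives a simple $d$-regular bipartite graph with $d\ell$ vertices per side and second singular value at most $2\sqrt d$.

Replace each vertex by a \emph{cell} of $a=dm$ vertices, and each edge by a copy of $K_{a,a}$, called a \emph{link}. The resulting graph $H$ is $k$-regular with $N$ vertices per side. Its second singular value is at most $2a\sqrt d=2k/\sqrt d$. By the expander mixing lemma, the set $E(W)$ of edges inside any vertex set $W$ satisfies
\begin{equation}\label{eq:mix}
|E(W)|\le k|W|\Big(\frac{|W|}N+\frac1{\sqrt d}\Big).
\end{equation}

Give each link $m$ numbered \emph{ports}. Independently, each cell assigns its $dm$ vertices to the ports of its $d$ links by a uniform bijection. The two vertices at each port are matched. This defines a perfect matching $M$ containing each edge with probability $m/a^2=1/k$. Given $M$, the port numbers are independent uniform permutations, one for each link.

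If a partial matching $A$ has $s_J$ edges in link $J$ and covers $s_I$ vertices of cell $I$, then
\begin{equation}\label{eq:spread}
\Pr[A\subseteq M]=\frac{\prod_J(m)_{s_J}}{\prod_I(a)_{s_I}}\le\Big(\frac{e^2}k\Big)^{|A|},
\end{equation}
because $(a)_s\ge(a/e)^s$.

The right vertices are the slots. The $U$ accounts are spread as evenly as possible over the left cells. The other $n$ left vertices are dummies, whose slots receive the samples.

\subsection{Theoretical Calculation}
We need to bound the probability of a sequence of answers. The attack may touch a tiny part of the file, so an error proportional to $N$ in the logarithm would be useless. The following lemma has no such error. Its proof, in Appendix~\ref{app:entropy}, adapts the random-order exposure in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad}. From here on, all constants implied by $O(\cdot)$ are absolute, and $\theta=(\ln k)/m$.

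\begin{lemma}\label{lem:entropy}
Let $\mathcal T$ be an event of positive probability determined by $M$. Let $A$ be a set of $S$ edges, and let $w\ge0$ be a function on the edges of $H$ that vanishes on $A$. Suppose that on $\mathcal T$ we have $A\subseteq M$, $1\le w\le d^2$ on $M\setminus A$, and $\sum_{f\in M\setminus A}\ln w(f)=\Lambda$ for a constant $\Lambda$. Then
\[
-\ln\Pr[\mathcal T]\ge S(\ln k-2)+\Lambda-\frac1k\sum_f(w(f)-1)-O(\theta)\Big(S+\Lambda+\frac1k\sum_f|w(f)-1|\Big).
\]
\end{lemma}

In Appendix~\ref{app:price}, we use this lemma to compare the real game with one in which almost every query benefits from earlier failures at only one of its ends. The result is the following.

\begin{lemma}\label{lem:price}
Let $\xi>0$ be sufficiently small, $d\ge\xi^{-8}$ and $\theta\le\xi^4$. Let $L\in\{1,\dots,k\}$. Every strategy on $H$ that makes at most $\xi^4N$ queries, of which at most $L$ meet any one vertex, satisfies
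\[
c(L)\,\E S\le\big(1+O(\sqrt\xi)\big)\E F .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are $\gamma>0$ and $k_0$ with the following property. If $k\ge k_0$ and $U\ge U_0(k,\varepsilon)$, then for all $n\ge0$, $1\le T\le k$ and $1\le t\le\gamma U$,
\[
(1-\varepsilon)\frac t{c^*}-1\ \le\ \lambda_U^*(t)\ \le\ (1+\varepsilon)\frac t{c^*}.
\]
\end{theorem}
\begin{proof}
Since $c^*\ge(k-1)/2$, the lower bound follows from Theorem~\ref{thm:attack} when $\gamma$ is small.

For the upper bound, choose $\xi$ small in terms of $\varepsilon$, and require $\gamma\le\xi^4/6$. We first remove the divisibility conditions. Fix distinct primes $d_1,d_2\ge\xi^{-8}$. Let $m_i$ be the largest prime not exceeding $k/d_i^2$, and put $k_i=d_i^2m_i$. By the prime number theorem, $k_i=(1-o(1))k$, and $k_1,k_2$ are coprime for large $k$.

Every sufficiently large $N$ is then $N_1+N_2$ with $k_i\mid N_i$ and $N_i\ge N/3$. Split $U=U_1+U_2$ with $|U_i-UN_i/N|<1$, which ensures $U_i\le N_i$. Use two independent copies of the construction with these parameters.

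A slot in copy $i$ is adjacent to at most $d_i\lceil d_im_iU_i/N_i\rceil\le D+d_i+1$ real accounts, and an account receives at most $T$ queries. So the limit per vertex in Lemma~\ref{lem:price} holds with some $L_i\le\min\{k_i,\max\{D,T\}+d_i+1\}$. The corresponding price is
\[
k_i-\frac{L_i+1}2\ge c^*-o(k)=(1-o(1))c^* ,
\]
uniformly in $U$, $n$ and $T$.

It remains to limit the total number of queries. Put $j=\lfloor\xi^4N_i/2\rfloor\ge t$, and cut off a deterministic attack on copy $i$ after $2j$ queries. The cut has an effect only if these queries include at least $j$ successes. The times of the first $j$ successes determine the edges found. By \eqref{eq:spread}, this event has probability at most $\binom{2j}j(e^2/k_i)^j\le2^{-j}$. The cut therefore loses at most $N_i2^{-j}$ successes in expectation, which is below $\varepsilon/(4k)$ for large $U$.

Apply Lemma~\ref{lem:price} to both copies and add. For small $\xi$ and large $k$ we obtain $\E S\le(1+\varepsilon/2)t/c^*+\varepsilon/(2k)\le(1+\varepsilon)t/c^*$.
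\end{proof}

\section{Discussion and Limitations}

\subsection{Implications for Sample Complexity}
In the regime of Theorem~\ref{thm:main} with $t\gg k$, the price of not knowing $P$ is asymptotically the factor
\[
\frac{2k-T-1}{2k-\max\{D,T\}-1}\in[1,2].
\]
It equals two for $n=0$ and $T=1$. It equals one as soon as $n\ge(k/T-1)U$. In particular, a site without per-account lockout needs no samples to match the ideal generator to first order. This is consistent with the total variation bound of \cite{Su}, since our honeywords are not independent draws from a fitted model.

\subsection{Limitations of the Model}
The attacker has no information about individual users, such as personal data or passwords leaked elsewhere. Such information is known to be damaging \cite{SP,HBR}. The samples must be private, so a public corpus does not count toward $n$. The lower bound is a worst case over $P$, and a generator may do better on a restricted family of distributions.

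We do not analyze false alarms, although each user knows a honeyword of some other accounts. The generators also need access to several passwords at once. Theorem~\ref{thm:batch} shows that some batching is unavoidable, but the expander generator as described processes the whole file.

\subsection{Limitations of the Calculation}
Theorem~\ref{thm:main} is asymptotic, and its proof needs very large $k$. At practical values of $k$, the explicit guarantees are those of Theorem~\ref{thm:shared}, which are nearly tight for $T=1$ and looser for larger $T$. Collisions are removed only for the sorted generator. All numerical values above come from the formulas, and we ran no experiments.

\section{Conclusion}
For large $k$ and $U$, negligible collisions and $k\ll t\ll U$, we determined the asymptotically optimal success-number of a Honeyword system that does not know the password distribution. In this regime, training data can improve security by at most a factor of two. Shared lists are nearly optimal when one failure locks an account, and lists arranged along a blown-up expander are asymptotically optimal for every lockout threshold. The exact optimum for small $k$ remains open.

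\appendices

\section{Proof of Theorem~\ref{thm:shared}}\label{app:shared}

It suffices to treat one group and a deterministic strategy that makes at least one query. Say that account $v$ \emph{owns} slot $M(v)$. Let $F_0$ and $F_1$ count the failures on unowned and owned slots, respectively.

\subsection{The Exchange Argument}
Fix a history, and let $(u,x)$ be the next query. Let $M$ be consistent with the history and have $M(u)=x$. For $y\ne x$, let $M^y$ be obtained by exchanging slots $x$ and $y$. Call $y$ \emph{admissible} if $M^y$ is also consistent with the history.

In that case, the same query is made under $M^y$ and fails, and $x$ has the former owner of $y$, if any. The map $(M,y)\mapsto M^y$ is injective because $y=M^y(u)$, and all matchings are equally likely. Summing over histories shows that $\E F_0$ is at least the expected number of admissible unowned slots, added over all successes. The same holds for $\E F_1$ and owned slots.

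An unowned slot $y$ is inadmissible only if $(u,y)$ has failed before. This excludes at most $T-1$ slots per success and at most $F_0$ in total. Therefore
\begin{equation}\label{eq:F0}
\E F_0\ge\max\Big\{k-D-T+1,\ \frac{k-D}2\Big\}\E S .
\end{equation}

At the $(s+1)$-st success there are $D-1-s$ other uncracked accounts $v$, including locked ones. The slot $M(v)$ is inadmissible only if $(u,M(v))$ or $(v,M(u))$ has failed before. Such a failure excludes a slot at most once, when the first of $u,v$ is cracked. Let $F_2$ count the failures $(u,M(v))$ for which neither account is ever cracked. At most $F_1-F_2$ slots are excluded in total, so
\begin{equation}\label{eq:F1}
2\,\E F_1\ge\E\Big[(D-1)S-\binom S2+F_2\Big].
\end{equation}

\subsection{Parts (a) and (b)}
Since $\binom S2\le(D-1)S/2$, inequalities \eqref{eq:F0} and \eqref{eq:F1} give (a).

For (b), condition on a history that leaves $b$ accounts uncracked, and let $S'$ count the later successes. These successes offer at least $(b-1)S'/2$ exchanges with uncracked accounts. The $b$ accounts have at most $bT-S'$ failures, past and future. This quantity bounds both the excluded exchanges and the future failures. The exchange argument, restricted to extensions of the history, gives
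\[
\frac{b-1}2\,\E S'\le2(bT-\E S'),
\]
so $\E S'\le4T$. Applying this just after each success yields $\E\binom S2\le4T\,\E S$. Now \eqref{eq:F0} and \eqref{eq:F1} give (b).

\subsection{Part (c)}
Let $T=1$. For a success on slot $x$, let $s$ be the number of earlier successes, and let $j$ be the number of earlier failures on slots other than $x$. Let $F_3$ count the failures on slots whose owner is already locked. These are all counted in $F_2$.

At a success, each of the $j$ accounts that failed on another slot is locked and owns an admissible slot. The exchange argument therefore gives $\E F_3\ge\E\sum j$, where the sum is over successes.

The first slot queried is owned with probability $D/k$. In that event, either $S\ge1$, or the first query is counted in $F_2$ and not in $F_3$. Since $2\eta_k\le1$, we get $\E[F_2-F_3+2\eta_kS]\ge2\eta_kD/k$. Substituting in \eqref{eq:F1},
\begin{equation}\label{eq:T1}
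2\,\E F_1\ge(D-1-2\eta_k)\E S+\frac{2\eta_kD}k-\E\sum(s-j)_+ .
\end{equation}

A history that ends in a success on some slot $x$, with given $s$ and $j$, is determined by three pieces of data:
\begin{itemize}
\item the sequence of answers to the $s+j$ queries on other slots;
\item the number of these queries that precede the first query on $x$;
\item the number of queries on $x$.
\end{itemize}
Indeed, simulating the strategy with these data identifies $x$ and then supplies every answer. There are thus at most $\binom{s+j}j(s+j+1)D$ such histories. Each fixes $s+1$ edges of $M$ and has probability at most $1/(k)_{s+1}$. Moreover,
\[
\sum_{j<s}(s-j)(s+j+1)\binom{s+j}j=(s+1)\sum_{j<s}(s-j)\binom{s+j+1}j=(s+1)\binom{2s+2}{s-1},
\]
where the last sum is the coefficient of $z^{s-1}$ in $(1-z)^{-2}(1-z)^{-s-2}$. It follows that $\E\sum(s-j)_+\le2\eta_kD/k$. Combining \eqref{eq:T1} with \eqref{eq:F0} proves (c). \qed

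\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Let $\mu$ be the uniform law of the port assignments, and let $\pi$ be $\mu$ conditioned on $\mathcal T$. Then $-\ln\Pr[\mathcal T]=\mathrm{KL}(\pi\|\mu)$. Since $\mathcal T$ depends only on $M$, the port numbers given $M$ are still independent uniform permutations under $\pi$.

Expose the assignment in rounds $j=m,\dots,1$. Round $j$ exposes the edge at port $j$ of every link, with the links in a fixed order. At each step, call an edge of the current link a \emph{candidate} if both its ends are unexposed. Under $\mu$, the exposed edge is uniform among the candidates. Their number $R$ depends only on the step, and $(j-1)^2d^2\le R\le j^2d^2$.

For any law $\pi'$ on the candidates and any $g\ge0$ that is positive on its support, Jensen's inequality and $\ln z\le z-1$ give
\begin{equation}\label{eq:DV}
\mathrm{KL}(\pi'\|\mathrm{uniform})\ge\E_{\pi'}\ln g-\frac1R\sum_{f\text{ candidate}}(g(f)-1).
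\end{equation}
We expand $\mathrm{KL}(\pi\|\mu)$ by the chain rule and discard the nonnegative terms of round $1$. In round $j\ge2$ we apply \eqref{eq:DV} with $g=w+jd^2\mathbf 1_A$.

Each edge of $M$ has a uniform port number. The first terms of \eqref{eq:DV} therefore add up, in expectation, to
\begin{equation}\label{eq:gain}
\frac{m-1}m\Lambda+\frac Sm\sum_{j=2}^m\ln(jd^2)\ge\Lambda+S(\ln k-1)-O(\theta)(S+\Lambda),
\end{equation}
where we used $m!\ge(m/e)^m$.

For the second terms, condition on $M$. Let $\alpha_{f,j}$ be the probability that $f$ is a candidate at the step of round $j$ for its own link, divided by the value of $R$ at that step.

If $f\notin M$, its ends occupy different ports. It is a candidate if both port numbers are less than $j$, and only if both are at most $j$. The probability thus lies between $(j-1)(j-2)/m^2$ and $j^2/m^2$. Hence
\[
\sum_{j=2}^m\alpha_{f,j}=\sum_{j=2}^m\frac{1+O(1/j)}{m^2d^2}=\frac{1+O(\theta)}k .
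\]
If $f\in M$, the probability is $j/m$. Hence
\[
\sum_{j=2}^m\alpha_{f,j}=O\Big(\frac{\ln k}k\Big),\qquad \sum_{j=2}^mjd^2\alpha_{f,j}=1+O(\theta).
\]
Since $z-1\le d^2\ln z$ on $[1,d^2]$, we have $\sum_{f\in M}|w(f)-1|\le S+d^2\Lambda$. Also $d^2(\ln k)/k=\theta$. The subtracted terms of \eqref{eq:DV} therefore add up, in expectation, to at most
\[
S+\frac1k\sum_f(w(f)-1)+O(\theta)\Big(S+\Lambda+\frac1k\sum_f|w(f)-1|\Big).
\]
Subtracting this from \eqref{eq:gain} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

\subsection{Nominal Probabilities}
Fix a deterministic strategy that never repeats a query and never queries a \emph{solved} vertex, that is, an end of an earlier success. Put $K=(1+\xi)k$ and $Y=S+F/k$.

Let $r_v$ be the number of failures so far at vertex $v$, and call $v$ \emph{heavy} if $r_v\ge\xi k$. A query is \emph{exceptional} if both its ends are heavy when it is made. Any other query is \emph{charged} to its heavy end if it has one, and to its left end otherwise. Let $j_v\le r_v$ be the number of failures charged to $v$ so far.

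Let $p_i$ be the conditional probability that query $i$ succeeds, given the earlier answers. Define its \emph{nominal} probability by
\[
\nu_i=\begin{cases}1/(K-j_v)&\text{if it is charged to }v,\\ 4/(\xi^2K)&\text{if it is exceptional.}\end{cases}
\]
These numbers are at most $1/2$, since $k\ge\xi^{-16}$. For a complete history $\tau$ of positive probability, let $\nu(\tau)$ be the product of $\nu_i$ over successes and of $1-\nu_i$ over failures. We first prove that
\begin{equation}\label{eq:ratio}
\ln\frac{\Pr[\tau]}{\nu(\tau)}\le O(\xi Y).
\end{equation}

\subsection{Comparison of the Two Probabilities}
In this subsection all counters have their final values. Let $W$ be the set of heavy or solved vertices, and let $X$ be the number of exceptional queries. We have $|W|\le2\xi^4N$ and $|W|\le2S+2F/(\xi k)\le2Y/\xi$. By \eqref{eq:mix},
\begin{equation}\label{eq:sparse}
X\le|E(W)|\le3\xi^4k|W|\le6\xi^3kY .
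\end{equation}
Put $z_v=K/(K-j_v)\in[1,2/\xi]$. If $v$ is not heavy, then $\ln z_v\le j_v/k\le\xi$.

The failures charged to $v$ contribute the telescoping product $1/z_v$ to $\nu(\tau)$. Group each success with the factors $1/z_v$ of its two ends. For a charged success the result is at least $e^{-\xi}/K$, because the uncharged end is not heavy. For an exceptional success it is at least $1/K$. By \eqref{eq:sparse}, the exceptional failures contribute $e^{-O(\xi Y)}$. Thus
\begin{equation}\label{eq:nu}
-\ln\nu(\tau)\le S\ln k+\sum_{v\text{ unsolved}}\ln z_v+O(\xi Y).
\end{equation}

Next we apply Lemma~\ref{lem:entropy} to the event that $\tau$ occurs, with $A$ the set of successes. Put $y_v=0$ for solved $v$, $y_v=z_v$ for unsolved heavy $v$, and $y_v=1$ for $v\notin W$. Let $w(u,x)=y_uy_x$ on unqueried edges and $w=0$ on queried edges.

The edges of $M\setminus A$ are unqueried and cover each unsolved vertex exactly once. Since $4/\xi^2\le d^2$, the hypotheses of the lemma hold with
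\[
\Lambda=\sum_{v\text{ unsolved heavy}}\ln z_v .
\]
We have $\Lambda\le|W|\ln(2/\xi)$ and $\sum_f|w(f)-1|\le F+4\xi^{-2}k|W|$. So the error term of the lemma is $O(\theta\xi^{-3}Y)=O(\xi Y)$.

Let $F'$ count the failures with no end in $W$. The edges with no end in $W$ contribute $-F'$ to $\sum_f(w(f)-1)$. An edge $f$ with exactly one end $v\in W$ contributes $y_v\mathbf 1\{f\text{ unqueried}\}-1$. Sum the latter expression over all $k$ edges at each $v\in W$, and correct for the edges inside $W$. This gives
\[
\sum_f(w(f)-1)=-F'-2kS+\sum_{v\text{ unsolved heavy}}\big(z_v(k-r_v)-k\big)+O\big(\xi^{-2}|E(W)|\big).
\]
Because $z_v(k-j_v)\le k$ and $z_v\ge1$, each summand is at most $-(r_v-j_v)$.

Consider a failure charged to a vertex outside $W$, and let $v$ be its other end. If $v\notin W$, the failure is counted in $F'$. If $v$ is unsolved and heavy, it is counted in $r_v-j_v$. If $v$ is solved, the failure occurred while $v$ was not heavy, which happens at most $2\xi k$ times for each such $v$. Therefore
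\[
\sum_{v\notin W}j_v\le F'+\sum_{v\text{ unsolved heavy}}(r_v-j_v)+4\xi kS .
\]
Together with \eqref{eq:sparse}, these estimates yield
\[
-\frac1k\sum_f(w(f)-1)\ge2S+\sum_{v\notin W}\ln z_v-O(\xi Y).
\]
Lemma~\ref{lem:entropy} now gives $-\ln\Pr[\tau]\ge S\ln k+\sum_{v\text{ unsolved}}\ln z_v-O(\xi Y)$. Comparing with \eqref{eq:nu} proves \eqref{eq:ratio}.

\subsection{The Price of a Success}
Taking expectations in \eqref{eq:ratio} gives $\E\sum_i\mathrm{kl}(p_i\|\nu_i)\le O(\xi)\E Y$, where $\mathrm{kl}$ is the binary relative entropy. For $p\ge\nu$ we have $\mathrm{kl}(p\|\nu)\ge(p-\nu)^2/(2p)$. Since $\E\sum_ip_i=\E S\le\E Y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:excess}
\E\sum_i(p_i-\nu_i)_+\le O(\sqrt\xi)\,\E Y .
\end{equation}

Put $b=K-(L+1)/2\ge c(L)$ and
\[
V(j)=\frac{j(L-j)}{2(K-j)}\qquad(0\le j\le L).
\]
Then $0\le V(j)\le L/2\le b+1\le K$. Direct substitution shows that, for $j<L$ and $\nu=1/(K-j)$,
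\[
V(j)=\nu b+(1-\nu)\big(V(j+1)-1\big).
\]

Let $\Phi$ be the sum of $V(j_v)$ over the vertices to which no success has been charged. It starts at zero and is always nonnegative. Suppose that query $i$ is charged to a vertex with counter $j$. Then $j<L$, and the conditional expected change of $bS-F+\Phi$ is
\[
p_ib+(1-p_i)\big(V(j+1)-1\big)-V(j)=(p_i-\nu_i)\big(b+1-V(j+1)\big)\le K(p_i-\nu_i)_+ .
\]
For an exceptional query, it is at most $bp_i\le K(p_i-\nu_i)_++4\xi^{-2}$. Summing over the queries and using \eqref{eq:sparse} and \eqref{eq:excess}, we obtain
\[
c(L)\,\E S-\E F\le O(\sqrt\xi)\,(k\,\E S+\E F).
\]
Since $k\le3c(L)$, rearranging proves the lemma for sufficiently small $\xi$. \qed

\end{document}
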